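# Distributed model predictive control of constrained linear networks via proportional tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noroozi and Sharifi recently derived a non-iterative distributed model predictive control (DMPC) scheme from a finite-step small-gain condition. Its recursive feasibility rests on two tests that must succeed at every sampling instant, and its convergence on the hypothesis that a prediction mismatch vanishes. We show that the scheme can stall for every horizon although all tests succeed, and we give a modified scheme that needs none of these hypotheses. The setting is a linear, possibly parameter-varying network with state coupling, constant local input matrices and polytopic input constraints, in which neighbors exchange their current states. Each controller tightens every constraint on its first input by a fixed fraction of the largest attainable slack. If the state constraint set is a product of polytopes with the origin in their interiors, the scheme is recursively feasible and exponentially stabilizing on that set if and only if some centralized controller stabilizes the network there, uniformly in the parameters. The local controllers need no knowledge of that controller, and the decay estimate does not involve the number of subsystems. For time-invariant networks and smaller operating domains, a known stabilizing neighbor feedback yields feasibility and exponential stability after an arbitrarily small shrinkage of the domain. We also prove robustness to small disturbances, and a nearly matching lower bound on the finite-step contraction factor for controllers that exchange only states.

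## I. Introduction

In a network of coupled subsystems, a decision that is good for one subsystem may prevent another from meeting its constraints or reaching its set point. Distributed model predictive control (DMPC) has to resolve this conflict with local models and little communication. The task is hardest when all controllers optimize their own costs in parallel after a single exchange of data.

Noroozi and Sharifi [1] approach this architecture through finite-step Lyapunov theory, whose small-gain conditions are non-conservative [2], [3]. Their DMPC guarantees, however, need more than the small-gain condition. Recursive feasibility [1, Theorems 1 and 3] assumes that a shift-margin test and a terminal test succeed at every transition. The stability estimate contains a mismatch signal $\rho(t)$ generated by the closed loop, and convergence is proved if $\rho(t)\to0$. This leaves open whether the small-gain condition alone suffices for some scheme with this architecture. We show that it does for linear networks with polytopic constraints, even if the feedback that certifies the condition is centralized and unknown.

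Earlier non-iterative schemes for dynamically coupled systems restrict the coupling, either explicitly [4] or through robust invariant sets [5]–[7]. Hermans et al. [8] start from a one-step max-type control Lyapunov inequality. The recent scheme of Zhang et al. [9] enforces a bound on the mismatch. It concerns dynamically decoupled agents with terminal sets and gives a practical decrease estimate.

A second line of work concerns controlled invariant sets. Products of such sets allow constraints to be enforced locally [10], but invariance does not give convergence. Schulze Darup and Mönnigmann [11] stabilize linear systems on invariant sets that need not be contractive, using a centralized multi-step controller. In a network, such a multi-step maneuver appears to require coordination. Our main point is that it does not.

The tightening we use has its origin in consensus theory. Moreau [12] requires each agent to move into the relative interior of the convex hull of its neighbors' states, and Noroozi [13] implements this requirement in DMPC. Charron-Bost et al. [14] quantify it by the margin $1/(d+1)$ of the centroid in dimension $d$. We impose such a margin on the set of locally admissible *inputs*. The new step is to show that the closed-loop state then contains, as a convex component, a definite fraction of every admissible trajectory of the whole network. In particular, it contains a fraction of a stabilizing trajectory that no controller knows. The argument is analogous to Doeblin's minorization for Markov chains.

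We make the following contributions.

1. For the networks of Section II, we turn local polyhedral contracts that guarantee only invariance into a recursively feasible DMPC scheme. The scheme is exponentially stabilizing whenever some centralized selection from the contracts is uniformly asymptotically stabilizing (Theorem 1).
2. On a product of polytopes, the original constraints can serve as the contracts. Centralized stabilizability is then necessary and sufficient. For time-invariant networks it is equivalent to the small-gain assumption of [1] (Theorem 2).
3. Given the linear feedback assumed in [1, Theorem 3], we remove the online tests and the mismatch term on every strictly scaled-down copy of a bounded certified domain (Corollary 1).
4. We prove that the algorithm of [1] does not have these properties (Proposition 2). We also prove that our contraction factor is nearly optimal among controllers that use only their own model and the states of their neighbors (Proposition 3).

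Nonlinear networks are covered only through parameter-varying embeddings. We do not settle the general nonlinear case of [1].

Section II fixes the setting and Section III describes the controller. Section IV contains the main theorem, which Section V specializes. Section VI examines the limits of both schemes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\mathbb B_r$ for the closed Euclidean ball of radius $r$, and $\mathbf 1$ for a vector of ones. Vector inequalities are componentwise. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A polytope is a bounded polyhedron.

The gauge of a compact convex set $\Omega$ with $0\in\operatorname{int}\Omega$ is the function $\xi\mapsto\min\{c\ge0:\xi\in c\Omega\}$. It is continuous, positively homogeneous and subadditive, and it lies between two positive multiples of $\|\xi\|$.

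### B. System description

Consider $\ell$ subsystems
$$
\Sigma_i:\quad x_i(t+1)=A_i(t)x_{[i]}(t)+B_iu_i(t)+w_i(t). \tag{1}
$$
Here $[i]:=\{i\}\cup\mathcal N_i$, where $\mathcal N_i$ is the set of neighbors that affect $\Sigma_i$, and $x_{[i]}$ stacks the corresponding states. The disturbance $w_i$ is zero unless stated otherwise. The constraints are
$$
x_i\in\mathcal X_i=\{\xi_i\in\mathbb R^{n_i}:S_i\xi_i\le\mathbf 1\},\qquad
u_i\in\mathcal U_i=\{v\in\mathbb R^{m_i}:D_iv\le d_i\},
$$
where $\mathcal U_i$ is a polytope containing $0$. An unactuated subsystem is represented by $m_i=1$, $B_i=0$ and $\mathcal U_i=\{0\}$. Put $m:=\max_i m_i$, $\mathcal X:=\prod_i\mathcal X_i$ and $\mathcal U:=\prod_i\mathcal U_i$. The stacked network is
$$
x(t+1)=A(t)x(t)+Bu(t)+w(t),\qquad B=\operatorname{blkdiag}(B_1,\dots,B_\ell).
$$

The sequence $A(\cdot)$ belongs to a given family $\mathcal A$. At time $t$, controller $i$ knows $A_i(t)$, but neither its future values nor the other block rows. A time-invariant network corresponds to a single constant sequence. A nonlinear network $x_i^+=A_i(x_{[i]})x_{[i]}+B_iu_i$ is included by letting $\mathcal A$ consist of all sequences with values in $\{A(\xi):\xi\in\mathcal X\}$.

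### C. The finite-step small-gain condition

For a time-invariant network, Assumption 1 of [1] reads as follows.

**(SG)** There exist $M\in\mathbb N$, a map $q:\mathcal X\to\mathcal U^M$, continuous functions $W_i$ bounded above and below by $\mathcal K_\infty$ functions of $\|\xi_i\|$, functions $\varphi_l\in\mathcal K$, and gains $\gamma_{ij}\in\mathcal K_\infty\cup\{0\}$ with the following properties. The composition of the gains along every simple cycle is less than the identity. For every $\xi\in\mathcal X$, the trajectory $z(0)=\xi,\dots,z(M)$ generated by $q(\xi)$ stays in $\mathcal X$ and satisfies
$$
\|z(l)\|\le\varphi_l(\|\xi\|),\qquad W_i(z_i(M))\le\max_j\gamma_{ij}(W_j(\xi_j)).
$$

By [1, Proposition 3], which rests on [2], applying $q$ every $M$ steps then gives $\|x(t)\|\le\beta(\|x(0)\|,t)$ on $\mathcal X$ for some $\beta\in\mathcal{KL}$. The map $q$ may depend on the whole state.

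For linear networks, [1, Theorem 3] has three hypotheses.

- (L1) A block-diagonal feedback $K$ satisfies the gain conditions with quadratic $W_i$ and linear $\gamma_{ij}$. In particular, $A+BK$ is Schur stable.
- (L2) This feedback respects the constraints on $\mathcal X$, or on a smaller certified domain.
- (L3) The local problems are initially feasible, and the two tests recalled in Section VI-A succeed at every transition.

The conclusion is an estimate
$$
\hat V(x(t+M))\le a\hat V(x(t))+b\rho(t)^2,\qquad a<1, \tag{2}
$$
where $\hat V$ is a maximum of local quadratic functions. We aim to dispense with (L3) and with the last term of (2).

### D. Local contracts

A *contract* for $\Sigma_i$ consists of a constant matrix $G_i$ and a matrix $E_i(t)$ determined by $A_i(t)$. For a level $c\ge0$, define
$$
\mathcal R_i(t,\xi,c):=\{v\in\mathbb R^{m_i}:E_i(t)\xi_{[i]}+G_iv\le c\mathbf 1\},\qquad
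\mathcal F_i(t,\xi,c):=\mathcal R_i(t,\xi,c)\cap\mathcal U_i .
$$
We write $\mathcal R$ and $\mathcal F$ for the products over $i$. The main example is
$$
E_i(t)=S_iA_i(t),\qquad G_i=S_iB_i. \tag{3}
$$
This contract only asks that the next state of $\Sigma_i$ satisfy its own constraints at level $c$.

**Assumption 1 (Invariance).** There is a compact convex set $\Omega\subseteq\mathcal X$ with $0\in\operatorname{int}\Omega$ such that, for all $A(\cdot)\in\mathcal A$, $t\ge0$ and $\xi\in\Omega$:

(i) $\mathcal F(t,\xi,1)\ne\varnothing$;

(ii) $A(t)\xi+Bv\in\Omega$ for all $v\in\mathcal R(t,\xi,1)$.

**Assumption 2 (Centralized finite-step contraction).** There are $M\in\mathbb N$ and $\theta\in[0,1)$ such that, for all $A(\cdot)\in\mathcal A$, $t\ge0$ and $z(0)\in\Omega$, some inputs $v(0),\dots,v(M-1)$ satisfy
$$
v(l)\in\mathcal F(t+l,z(l),1),\qquad z(l+1)=A(t+l)z(l)+Bv(l),\qquad z(M)\in\theta\Omega .
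$$

The inputs in Assumption 2 may depend on the whole state and on the future of $A(\cdot)$. They are used only in the analysis.

Let $V$ be the gauge of $\Omega$, and define its local version by
$$
V_i(\xi_{[i]}):=\min\{V(\zeta):\zeta_{[i]}=\xi_{[i]}\}\le V(\xi).
$$

## III. Distributed MPC via proportional tightening

### A. Distributed communication requirements

Fix a prediction horizon $N\ge1$, which need not be related to $M$. As in [1], subsystem $j$ sends one packet per sampling instant to the subsystems it affects:
$$
\bar x_j(0|t)=x_j(t),\qquad \bar x_j(l|t)=x_j^{\mathrm{nom},\star}(l+1|t-1),\quad l=1,\dots,N-1. \tag{4}
$$
At $t=0$, the entries with $l\ge1$ are arbitrary. The packets arrive before the local problems are solved, so controller $i$ can evaluate its level
$$
c_i(t):=V_i(x_{[i]}(t)).
$$
No radii or network-wide scalars are exchanged.

### B. Proportional tightening

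For a nonempty polytope $\mathcal P$ and $\delta\in(0,1)$, define
$$
\mathcal P^\delta:=\bigcap_{p\in\mathcal P}\bigl(\delta p+(1-\delta)\mathcal P\bigr). \tag{5}
$$
Thus a point of $\mathcal P^\delta$ can be written as a convex combination that gives weight $\delta$ to any prescribed point of $\mathcal P$. The next lemma restates classical facts on the Minkowski measure of symmetry; see [15], [16]. We include the short proof.

**Lemma 1.** Let $\mathcal P=\{v\in\mathbb R^{\mu}:Cv\le d\}$ be a nonempty polytope. Let $\varrho_k:=\max_{p\in\mathcal P}(d_k-C_kp)$ be the largest slack of row $k$.

(i) $\mathcal P^\delta=\{v:Cv\le d-\delta\varrho\}$. In particular, $\mathcal P^\delta\subseteq\mathcal P^{\varepsilon}\subseteq\mathcal P$ for $0<\varepsilon\le\delta$.

(ii) If $\delta\le1/(\mu+1)$, then $\mathcal P^\delta$ contains a translate of $(1-(\mu+1)\delta)\mathcal P$. In particular, it is nonempty.

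*Proof.* We have $v\in\delta p+(1-\delta)\mathcal P$ if and only if $Cv\le d-\delta(d-Cp)$. Intersecting over $p$ gives (i).

Put $\delta_0:=1/(\mu+1)$. For any $p_0,\dots,p_\mu\in\mathcal P$, their mean belongs to each of the sets $\delta_0p_k+(1-\delta_0)\mathcal P$. By Helly's theorem, a family of compact convex subsets of $\mathbb R^\mu$ has a common point if every $\mu+1$ members do. Hence there is a point $o\in\mathcal P^{\delta_0}$. With $\tau:=\delta/\delta_0\le 1$, every $p\in\mathcal P$ satisfies
$$
C(\tau o+(1-\tau)p)\le d-\tau\delta_0\varrho=d-\delta\varrho .
$$
This proves (ii). ∎

The tightening therefore costs one local linear program per row. For small $\delta$, it leaves the controller almost all of $\mathcal P$.

### C. Local distributed OCP

**Problem 1.** Let $0<\delta\le1/(m+1)$, let $\lambda>0$, and let $W_i$ be any continuous stage cost. At time $t$, controller $i$ solves the optimal control problem
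$$
\begin{aligned}
\min_{u_i(\cdot|t),\,r_i(\cdot|t)}\quad&\sum_{l=1}^{N}\Bigl(W_i(x_i^{\mathrm{nom}}(l|t))+\lambda r_i(l|t)\Bigr)\\
\text{s.t.}\quad&x_i^{\mathrm{nom}}(0|t)=x_i(t),\\
&x_i^{\mathrm{nom}}(l+1|t)=A_i(t)\bigl(x_i^{\mathrm{nom}}(l|t),\bar x_{\mathcal N_i}(l|t)\bigr)+B_iu_i(l|t),&&0\le l<N,\\
&u_i(l|t)\in\mathcal U_i,&&0\le l<N,\\
&S_ix_i^{\mathrm{nom}}(l|t)\le(1+r_i(l|t))\mathbf 1,\quad r_i(l|t)\ge0,&&1\le l\le N,\\
&u_i(0|t)\in\mathcal F_i(t,x(t),c_i(t))^\delta .
\end{aligned}\tag{OCP}
$$

The last constraint replaces the terminal inequality and the radius recursion of [1]. For convex quadratic $W_i$, the problem is a quadratic program.

**Algorithm 1.** At each time $t$, all controllers perform the following steps in parallel.

1. Exchange the packets (4) and compute $c_i(t)$.
2. Compute the largest slacks of $\mathcal F_i(t,x(t),c_i(t))$ and tighten as in Lemma 1(i).
3. Solve (OCP) and apply $u_i(t)=u_i^\star(0|t)$.

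## IV. Feasibility and Stability Guarantees

Assumption 1 is in force throughout this section.

### A. Recursive feasibility

**Lemma 2.** Let $c\in[0,1]$.

(i) If $V_i(\xi_{[i]})\le c$, then $\mathcal F_i(t,\xi,c)\neq\varnothing$.

(ii) If $V(\xi)\le c$ and $v\in\mathcal R(t,\xi,c)$, then $V(A(t)\xi+Bv)\le c$.

(iii) If $x(t)\in\Omega$, then every local problem has a minimizer at time $t$, and
$$
V(x(t+1))\le V(x(t))+V(w(t)). \tag{6}
$$

*Proof.* (i) If $c=0$, then $\xi_{[i]}=0$ and $0\in\mathcal F_i(t,\xi,0)$. Otherwise, choose $\zeta\in c\Omega$ with $\zeta_{[i]}=\xi_{[i]}$. Assumption 1(i) gives $v\in\mathcal F_i(t,\zeta/c,1)$. Since $c\,\mathcal U_i\subseteq\mathcal U_i$, we have $cv\in\mathcal F_i(t,\xi,c)$.

(ii) For $c>0$, apply Assumption 1(ii) to $\xi/c$ and $v/c$. For $c=0$, the hypotheses hold at every positive level, and the claim follows in the limit.

(iii) We have $c_i(t)\le V(x(t))\le1$. By (i) and Lemma 1(ii), the last constraint of (OCP) defines a nonempty compact subset of $\mathcal U_i$. The remaining constraints can be met by taking $r_i$ large. The smallest feasible $r_i$ depends continuously on the inputs, which range over a compact set, so a minimizer exists. Finally, $u(t)\in\mathcal R(t,x(t),V(x(t)))$, so (ii) and subadditivity give (6). ∎

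### B. Stability guarantees

Different controllers work at different levels. To compare them, fix a constant $H\ge0$ with the following property.

**(H)** If $0\le c'\le c\le1$, $\mathcal F_i(t,\xi,c')\neq\varnothing$ and $p\in\mathcal F_i(t,\xi,c)$, then some $p'\in\mathcal F_i(t,\xi,c')$ satisfies $|G_i(p'-p)|_\infty\le H(c-c')$.

Such a constant always exists. By Hoffman's theorem [17], every matrix $C$ has a constant $h(C)$ such that, whenever $\{v:Cv\le d\}$ is nonempty, its maximum-norm distance from any point $p$ is at most $h(C)\,|\max\{Cp-d,0\}|_\infty$. In (H), the point $p$ violates the inequalities of $\mathcal F_i(t,\xi,c')$ by at most $c-c'$. With the induced maximum norm of $G_i$, we may therefore take
$$
H=\max_i\ |G_i|_\infty\, h\!\left(\begin{bmatrix}G_i\\ D_i\end{bmatrix}\right).
$$
This is a maximum of local quantities, and it does not depend on $A(\cdot)$. Define
$$
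\varepsilon:=\min\Bigl\{\delta,\frac1{1+H}\Bigr\},\qquad \kappa:=(1-\theta)\,\varepsilon^M, \tag{7}
$$
where $\kappa$ is used only under Assumption 2.

**Lemma 3 (Passing to a common level).** Let $0\le c'\le c\le1$ and $\mathcal F_i(t,\xi,c')\ne\varnothing$. For every $u\in\mathcal F_i(t,\xi,c')^\delta$ and every $p\in\mathcal F_i(t,\xi,c)$, there is $\hat v\in\mathcal R_i(t,\xi,c)$ such that
$$
u=\varepsilon p+(1-\varepsilon)\hat v .
$$

*Proof.* Take $p'$ from (H). By Lemma 1(i) and (5), we can write $u=\varepsilon p'+(1-\varepsilon)v'$ with $v'\in\mathcal F_i(t,\xi,c')$. Put
$$
\hat v:=v'+\frac{\varepsilon}{1-\varepsilon}(p'-p).
$$
Then $u=\varepsilon p+(1-\varepsilon)\hat v$. Since $\varepsilon H\le1-\varepsilon$,
$$
E_i(t)\xi_{[i]}+G_i\hat v\le\Bigl(c'+\frac{\varepsilon H}{1-\varepsilon}(c-c')\Bigr)\mathbf 1\le c\mathbf 1 .\qquad∎
$$

The weight $\varepsilon$ is the same for all subsystems. The local decompositions therefore stack to a decomposition of the network input with weight $\varepsilon$, however many subsystems there are.

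**Proposition 1 ($M$-step estimate without mismatch).** Let Assumptions 1 and 2 hold. Fix $t$, put
$$
\bar c_l:=V(x(t))+\sum_{k=0}^{l-1}V(w(t+k)),\qquad l=0,\dots,M,
$$
and suppose that $\bar c_M\le1$. Then the local problems are feasible at times $t,\dots,t+M-1$, and
$$
V(x(t+M))\le(1-\kappa)V(x(t))+\sum_{k=0}^{M-1}V(w(t+k)). \tag{8}
$$

*Proof.* Repeated use of Lemma 2(iii) gives feasibility and $V(x(t+l))\le\bar c_l$ for $l=0,\dots,M$. This proves (8) if $\bar c_0=0$, so let $\bar c_0>0$.

Apply Assumption 2 to the realized sequence $A(\cdot)$ and to $z(0):=x(t)/\bar c_0\in\Omega$. This gives inputs $v(l)$ and states $z(l)$. With $a_l:=\varepsilon^l\bar c_0$, we claim that
$$
V\bigl(x(t+l)-a_lz(l)\bigr)\le\bar c_l-a_l,\qquad l=0,\dots,M. \tag{9}
$$
Both sides vanish for $l=0$. Suppose that (9) holds for some $l<M$. Abbreviate $x=x(t+l)$, $A=A(t+l)$ and $b=\bar c_l-a_l\ge0$. Then
$$
x=a_lz(l)+by\qquad\text{for some }y\in\Omega .
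$$
By Assumption 1(i), choose $v'\in\mathcal F(t+l,y,1)$, and put $p:=a_lv(l)+bv'$.

We have $p\in\mathcal U$, because $\mathcal U$ is convex, contains $0$, and $a_l+b=\bar c_l\le1$. Adding the contract inequalities for $(z(l),v(l))$ and $(y,v')$ with weights $a_l$ and $b$ then gives
$$
p\in\mathcal F(t+l,x,\bar c_l).
$$
Each controller uses a level $c_i(t+l)\le V(x)\le\bar c_l$. Lemma 3, applied to each subsystem, yields
$$
u(t+l)=\varepsilon p+(1-\varepsilon)\hat v,\qquad \hat v\in\mathcal R(t+l,x,\bar c_l).
$$
Since $Ax+Bp=a_lz(l+1)+b(Ay+Bv')$, we obtain
$$
x(t+l+1)-a_{l+1}z(l+1)=\varepsilon b\,(Ay+Bv')+(1-\varepsilon)(Ax+B\hat v)+w(t+l).
$$
Lemma 2(ii) gives $V(Ay+Bv')\le1$ and $V(Ax+B\hat v)\le\bar c_l$. The gauge of the right-hand side is therefore at most
$$
\varepsilon(\bar c_l-a_l)+(1-\varepsilon)\bar c_l+V(w(t+l))=\bar c_{l+1}-a_{l+1}.
$$
This proves (9). Finally, $V(z(M))\le\theta$ implies
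$$
V(x(t+M))\le\bar c_M-a_M+\theta a_M=\bar c_M-\kappa\bar c_0,
$$
which is (8). ∎

**Theorem 1 (Recursive feasibility and exponential stability).** Consider the network (1) under Assumption 1 and Algorithm 1, with $0<\delta\le1/(m+1)$. The following statements hold for every $A(\cdot)\in\mathcal A$, every horizon $N\ge1$, all continuous stage costs and all initial predictions.

(a) If $x(0)\in\Omega$ and $w\equiv0$, then the local problems are feasible at all times, $x(t)\in\Omega\subseteq\mathcal X$, $u(t)\in\mathcal U$, and $V(x(t))$ is nonincreasing.

(b) If, in addition, Assumption 2 holds, then for all $t\ge0$,
$$
V(x(t+M))\le(1-\kappa)V(x(t)),\qquad V(x(t))\le(1-\kappa)^{\lfloor t/M\rfloor}V(x(0)), \tag{10}
$$
with $\kappa$ given by (7).

(c) Let Assumption 2 hold, let $V(w(t))\le\bar w$ for all $t$, and suppose that
$$
\max\{V(x(0)),M\bar w/\kappa\}+M\bar w\le1 .
$$
Then feasibility and constraint satisfaction hold at all times, and
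$$
V(x(t))\le(1-\kappa)^{\lfloor t/M\rfloor}V(x(0))+(1+\kappa^{-1})M\bar w .
$$

(d) Assumption 2 is necessary in the following sense. Suppose there is $\beta\in\mathcal{KL}$ such that, for all $A(\cdot)\in\mathcal A$, $t\ge0$ and $z(0)\in\Omega$, some inputs $v(l)\in\mathcal F(t+l,z(l),1)$ give $\|z(l)\|\le\beta(\|z(0)\|,l)$ for all $l$. Then Assumption 2 holds.

*Proof.* Part (a) follows from Lemma 2(iii) by induction. Part (b) follows from (a) and Proposition 1.

For (c), put $R:=\max\{V(x(0)),M\bar w/\kappa\}$. If $V(x(kM))\le R$, then Proposition 1 applies at time $kM$ and gives
$$
V(x((k+1)M))\le(1-\kappa)V(x(kM))+M\bar w\le R .
$$
By induction this holds for all $k$. Hence $V(x(kM))\le(1-\kappa)^kV(x(0))+M\bar w/\kappa$. For $0\le l<M$, inequality (6) gives $V(x(kM+l))\le V(x(kM))+M\bar w\le1$. This proves (c).

For (d), the set $\Omega$ is bounded and $\frac12\Omega$ contains a ball around $0$. The $\mathcal{KL}$ bound therefore provides a single $M$ for which $z(M)\in\frac12\Omega$ in all cases. ∎

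**Remark 1.** The estimates use only the last constraint of (OCP). They remain valid for suboptimal solutions, and when the predicted entries of the packets are wrong. The current neighbor states must be exact. One may also replace $c_i(t)$ by any level in $[0,V(x(t))]$ at which $\mathcal F_i$ is nonempty. Since the assumptions are uniform in time, the theorem applies from any initial time.

## V. Constrained linear networks

### A. Stabilization on the full constraint set

Let every $\mathcal X_i$ be a polytope, with gauge $|\cdot|_i$. Take $\Omega=\mathcal X$ and the contracts (3). Then
$$
V(\xi)=\max_j|\xi_j|_j,\qquad c_i(t)=\max_{j\in[i]}|x_j(t)|_j,
$$
$$
\mathcal F_i(t,\xi,c)=\{v\in\mathcal U_i:A_i(t)\xi_{[i]}+B_iv\in c\mathcal X_i\}.
$$
In this case Algorithm 1 requires no offline synthesis. Controller $i$ needs its own model and constraints, the packets (4), and the numbers $|x_j(t)|_j$, which its neighbors can append to their packets.

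**Theorem 2 (Equivalence with centralized stabilizability).** Consider (1) with $w\equiv0$, and let every $\mathcal X_i$ be a polytope. Call a trajectory admissible if its states lie in $\mathcal X$ and its inputs in $\mathcal U$. Fix $0<\delta\le1/(m+1)$ and use the contracts (3). The following statements are equivalent.

(i) There is $\beta\in\mathcal{KL}$ such that, for every $A(\cdot)\in\mathcal A$, every initial time and every $z(0)\in\mathcal X$, some admissible trajectory satisfies $\|z(l)\|\le\beta(\|z(0)\|,l)$ for all $l$.

(ii) There are $M\in\mathbb N$ and $\theta\in[0,1)$ such that, for every $A(\cdot)\in\mathcal A$, every initial time and every $z(0)\in\mathcal X$, some admissible trajectory satisfies $z(M)\in\theta\mathcal X$.

(iii) From every initial time and every state in $\mathcal X$, Algorithm 1 is recursively feasible and satisfies the constraints. The origin is exponentially stable on $\mathcal X$, uniformly in $A(\cdot)$ and in the initial time.

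Under (ii), the estimates (10) hold with the same $M$ and $\theta$. For a time-invariant network, (i)–(iii) are also equivalent to each of the following.

(iv) Condition (SG) holds on $\mathcal X$.

(v) From every vertex of $\mathcal X$, some finite admissible trajectory reaches $\operatorname{int}\mathcal X$.

*Proof.* The implication (i)⇒(ii) follows as in Theorem 1(d), and (iii)⇒(i) is immediate.

Assume (ii). With the contracts (3), Assumption 1(ii) holds by definition. The first step of the trajectories in (ii) gives Assumption 1(i), and (ii) itself is Assumption 2. Theorem 1 now yields (iii) and (10).

Let the network be time-invariant. To prove (ii)⇒(iv), let $q(\xi)$ consist of the first $M$ inputs of an execution of Algorithm 1 from $\xi$. By Theorem 1(a), the corresponding states stay in $\mathcal X$ and are bounded by a fixed multiple of $\|\xi\|$. By (10), condition (SG) holds with $W_i=|\cdot|_i$ and $\gamma_{ij}=(1-\kappa)\,\mathrm{id}$. The implication (iv)⇒(i) is the result recalled in Section II-C, and (i)⇒(v) is clear.

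Finally, assume (v). We use the vertex argument of [18]. A vertex is not an interior point, so each trajectory in (v) has at least one step. Convex combinations of these first steps show that every point of $\mathcal X$ has an admissible successor. By scaling, every point of $c\mathcal X$ has an admissible successor in $c\mathcal X$, for $c\in[0,1]$.

Choose $\theta<1$ such that the finitely many endpoints in (v) lie in $\theta\mathcal X$. Extend the trajectories inside $\theta\mathcal X$ to a common length $M$. Their convex combinations are admissible and prove (ii). ∎

**Remark 2.** In this setting, Theorem 2 replaces (L1)–(L3) by a necessary condition, and (2) by (10). It shows that neither centralized information nor a preview of $A(\cdot)$ enlarges the class of networks that can be uniformly stabilized on $\mathcal X$. For fixed $\delta$, the rate depends on the network only through $M$, $\theta$ and $H$. It is therefore uniform over networks of any size that share these constants.

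**Remark 3.** If the initial packets lie in the sets $\mathcal X_j$, then under (ii) the predicted state constraints can be made hard by setting $r_i=0$. Indeed, the first input gives $x_i^{\mathrm{nom}}(1|t)\in\mathcal X_i$. Assumption 1(i) then extends the prediction within $\mathcal X_i$ for any neighbor values in the sets $\mathcal X_j$. The next packets again lie in these sets.

Theorem 2 does not presuppose a max-type function that decreases at every step. For example, consider
$$
x_1^+=2x_1+u_1,\qquad x_2^+=(1-p(t))x_2+p(t)x_1,\qquad |x_i|\le1,\quad|u_1|\le2 .
$$
Let $p(t)\in\{0,\frac12\}$ be nonzero at least once in any $T\ge2$ consecutive steps. When $p(t)=0$, no input changes $x_2$. Nevertheless, the choice $u_1=-2x_1$ verifies (ii) with $M=T+1$ and $\theta=\frac12$.

### B. Stabilization on a certified operating domain

Hypothesis (L2) also allows a domain smaller than $\mathcal X$, and $\mathcal X$ may be unbounded. In that case we build the contracts from the feedback in (L1), using the standard disturbance-invariant set of [19].

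**Corollary 1.** Let the network be time-invariant, with $0\in\operatorname{int}\mathcal U$. Let $K$ be a feedback of the form $u_i=K_ix_{[i]}$ such that $A_K:=A+BK$ is Schur stable. Let $\mathcal D$ be a bounded set with $A_K^t\mathcal D\subseteq\mathcal X$ and $KA_K^t\mathcal D\subseteq\mathcal U$ for all $t\ge0$. Then, for every $s\in(0,1)$, there are $\eta>0$ and $\Omega\supseteq s\mathcal D$ such that the contracts
$$
|v-K_i\xi_{[i]}|_\infty\le\eta c
$$
satisfy Assumptions 1 and 2. Hence Theorem 1 applies on a set containing $s\mathcal D$.

*Proof.* Since $A_K$ is Schur stable, we may add a small ball around $0$ to $\mathcal D$ without affecting the hypotheses. Let $\mathcal O$ be the closed convex hull of $\bigcup_{t\ge0}A_K^t\mathcal D$. This set is compact and has $0$ in its interior. It satisfies $A_K\mathcal O\subseteq\mathcal O\subseteq\mathcal X$ and $K\mathcal O\subseteq\mathcal U$.

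Let $\mathcal Q$ be the unit ball of the maximum norm in the network input space, and put
$$
\mathcal Z:=\Bigl\{\sum_{k\ge0}A_K^kBv_k:\ v_k\in\mathcal Q\Bigr\}.
$$
This set is compact and convex, contains $0$, and satisfies $A_K\mathcal Z+B\mathcal Q=\mathcal Z$. Choose $\eta>0$ with $\eta\mathcal Z\subseteq(1-s)\mathcal X$ and $\eta K\mathcal Z\subseteq(1-s)\mathcal U$. Then $\Omega:=s\mathcal O+\eta\mathcal Z$ satisfies
$$
s\mathcal D\subseteq\Omega\subseteq\mathcal X,\qquad K\Omega\subseteq\mathcal U,\qquad A_K\Omega+\eta B\mathcal Q\subseteq\Omega .
$$
The second relation gives Assumption 1(i) with $v=K\xi$, and the third is Assumption 1(ii). Assumption 2 holds with $v(l)=Kz(l)$, since $A_K^M\Omega\subseteq\frac12\Omega$ for large $M$. ∎

Under (L1), the ellipsoid certified in [1, Proposition 7] is a valid choice of $\mathcal D$. The set $\Omega$ need not be stored. By Remark 1, one may use the level $\|x_{[i]}(t)\|/R$, where $\Omega\subseteq\mathbb B_R$. Unlike Theorem 2, this construction uses $K$ online, and the margin $\eta$ may be small.

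## VI. Case Studies: Limits of the Two Schemes

### A. The mismatch in (2) need not vanish

In [1], the horizon is $M\ge2$, the state packets are (4), and controller $i$ minimizes
$$
\sum_{l=0}^{M-1}W_i(x_i^{\mathrm{nom}}(l|t))+\lambda\sum_{l=1}^{M-1}r_i(l|t).
$$
Besides the nominal dynamics and the input constraints, it imposes
$$
x_i^{\mathrm{nom}}(l|t)+\mathbb B_{r_i(l|t)}\subseteq\mathcal X_i\quad(1\le l<M),\qquad
W_i(x_i^{\mathrm{nom}}(M|t))\le\max_j\gamma_{ij}(W_j(x_j(t))).
$$
For a linear subsystem with one neighbor $j$, the radii satisfy $r_i(0|t)=0$ and, for $0\le l\le M-2$,
$$
r_i(l+1|t)\ge\|A_{ii}\|r_i(l|t)+\|A_{ij}\|\bigl(\bar r_j(l|t)+\|\bar x_j(l|t)-\bar x_j(l+1|t-1)\|\bigr). \tag{11}
$$
Here $\bar r_j(0|t)=0$ and $\bar r_j(l|t)=r_j^\star(l+1|t-1)$ for $l\ge1$.

The first test in (L3) requires
$$
x_i^{\mathrm{nom},\star}(l+1|t)+\mathbb B_{\chi_i(l)+\tilde r_i(l)}\subseteq\mathcal X_i,\qquad 1\le l<M.
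$$
In this test, $\tilde r_i$ is the minimal solution of (11) at time $t+1$, and $\chi_i$ is the minimal solution with $\bar r_j$ omitted. The second test requires that the shifted input sequence can be completed by a last input that meets the terminal inequality.

**Proposition 2.** There is a network of two subsystems with box constraints for which the following holds. For every $M\ge2$ and $\lambda>0$, the algorithm of [1] has constant nonzero executions, arbitrarily close to the origin, along which (L1)–(L3) hold.

*Proof.* Let $x_i=(y_i,z_i)\in[-1,1]^2$ and $u_i\in[-1,1]$. For $\{i,j\}=\{1,2\}$, set
$$
y_i^+=\tfrac12z_j,\qquad z_i^+=u_i,\qquad W_i(x_i)=(z_i-2y_i)^2+y_i^2 .
$$
Then $A^2=0$ and $A\mathcal X\subseteq\mathcal X$. Hence (L1) and (L2) hold on $\mathcal X$ with $K=0$ and zero gains, for every $M\ge2$. Also, $\|A_{ii}\|=0$ and $\|A_{ij}\|=\frac12$.

Let $e:=(s,2s)$ with $0<s\le\frac15$, so that $\|e\|<\frac12$. Suppose that $x_1(t)=x_2(t)=e$, that the packets at times $t-1$ and $t$ equal $(e,0,\dots,0)$, and that the transmitted radii are zero. We choose these data at $t=0$.

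The minimal radii are $r_i(1|t)=\|e\|/2$ and $r_i(l|t)=0$ for $l\ge2$. Whatever the inputs, $y_i^{\mathrm{nom}}(1|t)=s$ and $y_i^{\mathrm{nom}}(l|t)=0$ for $2\le l\le M$. The cost is therefore minimized by $u_i(0|t)=2s$ and $u_i(l|t)=0$ for $1\le l\le M-2$. The terminal inequality forces $u_i(M-1|t)=0$.

The resulting prediction $(e,e,0,\dots,0)$ satisfies all tightened constraints, so it is the unique optimum. It reproduces the assumed data at time $t+1$. The first test holds because it concerns balls of radius at most $\|e\|$ around $0$. The second holds with the last input equal to $0$. By induction, $x_1(t)=x_2(t)=e$ for all $t$. ∎

The same network shows that the tightening in (OCP) is essential. Without it, the input $u_i=2s$ is optimal at level $c_i=2s$, and the state again remains at $(e,e)$. With it, $|u_i|\le(1-2\delta)c_i$, and Theorem 2 gives exponential convergence.

### B. The dependence on $M$ is nearly optimal

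The decrement $\kappa$ is exponentially small in $M$. We show that this reflects the limited information of the controllers. Call a control law *state-local* if $u_j(t)$ is a deterministic function of $j$, $t$, the model of $\Sigma_j$, and $x_{[j]}(0),\dots,x_{[j]}(t)$. On unit cubes, Algorithm 1 with the contracts (3), $N=1$ and a fixed tie-breaking rule is state-local.

**Proposition 3.** For all $m\ge1$ and $M\ge3$, there is a finite family of time-invariant networks, with $\mathcal X$ a unit cube and local input dimensions at most $m$, such that:

(i) every member satisfies Theorem 2(ii) with this $M$ and $\theta=0$;

(ii) on every member, Algorithm 1 with the contracts (3) and $\delta=1/(m+1)$ satisfies
$$
|x(M)|_\infty\le\bigl(1-(m+1)^{-M}\bigr)|x(0)|_\infty\qquad\text{for all }x(0)\in\mathcal X;
$$

(iii) if a state-local law respects the constraints on every member from $x(0)=\mathbf 1$, then on some member it gives
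$$
|x(M)|_\infty\ge1-(m+1)^{-(M-2)} .
$$

*Proof.* Put $J:=M-2$. The members are indexed by $(k_1,\dots,k_J)\in\{1,\dots,m+1\}^J$. There is an unactuated scalar subsystem with state $x_0$, and there are subsystems with states $x_1,\dots,x_J\in\mathbb R^{m+1}$. Let $y_j$ denote component $k_j$ of $x_j$ for $j\ge1$, and put $y_0:=0$. The dynamics are
$$
x_0^+=y_J,\qquad x_j^+=\frac{y_{j-1}+mx_0}{m+1}\,\mathbf 1+u_j,\qquad \mathbf 1^\top u_j=0,\quad|u_j|_\infty\le2 .
$$
Each input set is a polytope in an $m$-dimensional space. Controller $j$ can choose as its successor any point of the cube whose components have mean $(y_{j-1}+mx_0)/(m+1)$. Its model involves $k_{j-1}$ but no other index.

(i) Set component $k_j$ of $x_j^+$ equal to $y_{j-1}$, and set the other components equal to $x_0$. This choice is admissible. It gives $y_j(t)=0$ for $t\ge j$, then $x_0(t)=0$ for $t\ge J+1$, and finally $x(J+2)=0$.

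(ii) By (7) and (10), it suffices to verify (H) with $H=m$. For subsystem $0$ this is trivial. For $j\ge1$, identify an input with the successor it produces. The set $\mathcal F_j$ at level $c\le1$ then consists of the points of $[-c,c]^{m+1}$ with a prescribed mean $a$. At level $c'$ it is nonempty exactly when $|a|\le c'$.

Take a point at level $c$ and clip its components to $[-c',c']$. By symmetry, assume that their sum does not increase. Restore the sum by raising components, keeping each at most $c'$. This is possible because $a\le c'$.

Only components that originally exceeded $c'$ have moved down, each by at most $c-c'$. There are at most $m$ of them, again because $a\le c'$. The total upward movement equals the total downward movement. Hence no component has moved by more than $m(c-c')$, which proves (H).

(iii) A point of the cube with mean $1$ equals $\mathbf 1$. Induction on $t$ therefore shows that, on every member,
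$$
x_j(t)=\mathbf 1\quad(t<j),\qquad x_0(t)=1\quad(t\le J).
$$
Since the law is state-local, induction on $j$ shows that $x_j(0),\dots,x_j(J+1)$ depend on the member only through $k_1,\dots,k_{j-1}$.

We may thus choose $k_1,\dots,k_J$ successively, letting $k_j$ index a largest component of $x_j(j+1)$. A largest component is at least the mean, and $x_0(j)=1$. Hence
$$
1-y_j(j+1)\le\frac{1-y_{j-1}(j)}{m+1},\qquad j=1,\dots,J .
$$
Since $y_0=0$, it follows that $x_0(M)=y_J(J+1)\ge1-(m+1)^{-J}$. ∎

On this family, no state-local law can guarantee a decrement over the first $M$ steps that exceeds ours by more than a factor $(m+1)^2$. The proposition makes no claim about controllers that exchange their models, or about longer time intervals.

### C. General nonlinear networks

The implication (iv)⇒(iii) of Theorem 2 does not extend to arbitrary Lipschitz dynamics. Consider
$$
x_1^+=u_1,\qquad x_2^+=\operatorname{sign}(x_2)\max\{|x_2|-|x_1|,0\},\qquad |x_1|,|x_2|,|u_1|\le1 .
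$$
The inputs $q(\xi)=(\xi_2,0)$ steer every $\xi\in\mathcal X$ to $0$ in two steps, so (SG) holds. The tightened input set of controller 1 is a symmetric interval. For positive definite $W_1$, the direct analogue of Algorithm 1 therefore selects $u_1=0$, and every point $(0,\xi_2)$ is an equilibrium. For nonlinear networks, our guarantees require Assumptions 1 and 2 for the embedding described in Section II-B.

## VII. Conclusions

We replaced the terminal inequality and the radius recursion of finite-step DMPC by a proportional tightening of the first input. Under the invariance and contraction assumptions of Section II, the closed loop is recursively feasible and exponentially stable. It needs no online tests, and its estimate has no mismatch term.

For state-coupled linear networks on a product of polytopes, the scheme needs no offline synthesis and succeeds exactly when a centralized controller does. The finite-step small-gain condition is thus necessary and sufficient for this scheme in the time-invariant case. On smaller operating domains, the contracts can be built from a known stabilizing neighbor feedback. A comparable result for general nonlinear networks under the small-gain condition alone remains open.
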